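\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\sinc}{sinc}

\title{A Short Proof of the $O(k\log n)$ Bound for Fourier Set Query}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fourier transform of a signal is often needed only at a few known frequencies. Gao, Song and Sun showed that, for $x\in\CC^n$ and a set $S$ of $k$ frequencies, $O(\eps^{-1}k\log(n/\delta))$ samples and time suffice to find $x'$ with $\|(x'-\wh x)_S\|_2^2\le\eps\|\wh x_{\ov S}\|_2^2+\delta\|\wh x\|_1^2$ with probability $9/10$. We give a short, self-contained proof of their theorem. When $m$ frequencies remain to be estimated, we hash into $\Theta(\sqrt{km}/\eps)$ overlapping bins. Collision is then the only bad event, and one potential function bounds the expected error of the whole run.
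\end{abstract}

\section{Introduction}

The discrete Fourier transform is a basic tool of signal processing, and the Fast Fourier Transform (FFT)~\cite{ct65} computes it in $O(n\log n)$ time from all $n$ entries of the signal. When only a few coefficients are wanted, one can hope to reduce both the running time and the number of entries read.

This is the set query problem. Price~\cite{p11} introduced it for general linear measurements, and Kapralov~\cite{k17} for Fourier measurements. We are given access to $x\in\CC^n$ and a set $S$ of $k$ frequencies, and we must estimate $\wh x$ on $S$ with an error that is small compared with the energy outside $S$. Table~\ref{tab:history} lists the known bounds.

\begin{table}[!ht]
\centering
\begin{tabular}{|l|l|l|}\hline
{\bf References} & {\bf Samples} & {\bf Time}\\ \hline
\cite{hikp12a}, as noted in \cite{gss22} & $\eps^{-1}k\log^2 n$ & $\eps^{-1}k\log^2 n$\\ \hline
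\cite{k17}, for any fixed $c>0$ & $\eps^{-1}k$ & $\eps^{-1}k\log^{3+c}n$\\ \hline
\cite{gsswz22} & $\eps^{-1}k$ & $\eps^{-1}\mathrm{poly}(k)$\\ \hline
\cite{gss22}, reproved here & $\eps^{-1}k\log n$ & $\eps^{-1}k\log n$\\ \hline
\end{tabular}
\caption{Bounds for Fourier set query when $1/\delta$ and the signal-to-noise ratio are polynomial in $n$.}
\label{tab:history}
\end{table}

The only proof of the last row that we know is the original one of Gao, Song and Sun~\cite{gss22}. It imports from~\cite{hikp12a} a filter, a hashing lemma, and bounds on three bad events: collision, large offset and large noise. It then tunes four parameter sequences $k_i,\eps_i,\alpha_i,B_i$ and carries a five-part invariant through the iterations, conditioning on the success of each one.

We keep the outline of their algorithm, which estimates the isolated frequencies, subtracts them and repeats. Our contributions are the following simplifications.
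\begin{itemize}
\item The large offset and large noise events are not needed, and one rule for the number of bins replaces the four sequences.
\item No iteration has to succeed. A three-line potential inequality replaces the invariant, the conditioning and the union bound over iterations.
\item Nothing is imported from the sparse Fourier literature. The filter, its evaluation and the hashing bounds are all proved here.
\end{itemize}

{\bf Roadmap.} Section~\ref{sec:related} credits earlier work. Section~\ref{sec:problem} states the theorem, and Section~\ref{sec:overview} explains the ideas. The proof consists of Section~\ref{sec:prelim}, on hashing, and Section~\ref{sec:analysis}, on the algorithm. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\paragraph{Sparse Fourier Transform}
Hashing a spectrum by a random dilation goes back to~\cite{ggims02,gms05}. Flat filters and the computation of all bins by one short FFT are used in~\cite{hikp12b,hikp12a}. Our Lemma~\ref{lem:bins} is a version of \cite[Lemma~3.3]{hikp12a}, and Lemma~\ref{lem:collision} is essentially \cite[Lemma~3.6]{hikp12b}. The idea of subtracting known coefficients from the bins, rather than from the signal, is from~\cite{hikp12a}. Recent work~\cite{cl26} treats sparse recovery in every dimension, in time polynomial in $k\log n$. It also uses a potential function, but to control a tree search.

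\paragraph{Set Query}
Estimating and subtracting isolated coordinates is the method of~\cite{p11}. Shrinking the hash table geometrically appears in~\cite{glps10,hikp12a,k17}. The closest work is~\cite{gss22}, and our algorithm is a variant of theirs.

\paragraph{Filter Functions}
Filters that are nearly flat on a whole bin and spill into the adjacent bins appear in~\cite{cksz17,k17}. Ours is Vinogradov's classical smoothing of an interval by repeated averaging~\cite{v54}. We evaluate it by the Irwin--Hall formula for a sum of uniform random variables.

\section{Fourier set query}\label{sec:problem}

\subsection{Fourier set query problem}

\begin{definition}[Main problem]\label{def:problem}
The input is a vector $x\in\CC^n$, a set $S\subseteq\Z_n$ of size $k\ge1$, and $\eps,\delta\in(0,1)$. The task is to output a vector $x'$, listed by its entries on $S$, such that
\begin{align}\label{eq:goal}
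\|(x'-\wh x)_S\|_2^2\le\eps\|\wh x_{\ov S}\|_2^2+\delta\|\wh x\|_1^2 .
\end{align}
Each entry of $x$ that is read counts as one sample.
\end{definition}

The length $n\ge2$ is a power of two. This convention is explicit in~\cite{hikp12a,k17}. It is also the setting of~\cite{gss22}, which uses the lemmas of~\cite{hikp12a} and needs every odd number to be invertible modulo $n$. Remark~\ref{rem:n} treats other lengths.

We count exact operations. Arithmetic, rounding, the functions $\exp$, $\log$ and $\sin$, an array access, and drawing a random element of $\Z_n$ each take one step.

\subsection{Our Result}

We give a new proof of the main theorem of~\cite{gss22}.

\begin{theorem}[Main result]\label{thm:main}
There is a randomized algorithm that, on every input of Definition~\ref{def:problem}, uses $O(\eps^{-1}k\log(n/\delta))$ samples and $O(\eps^{-1}k\log(n/\delta))$ time in the worst case, and whose output satisfies Eq.~\eqref{eq:goal} with probability at least $9/10$.
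\end{theorem}

\section{Technique Overview}\label{sec:overview}

Let $U\subseteq S$ be the set of frequencies not yet estimated, and let $m=|U|$. Each iteration hashes the spectrum into $B$ bins and estimates every $t\in U$ that collides with no other element of $U$.

\paragraph{Technique I: Overlapping Bins}
Our filter equals $1$ on a whole bin and falls to $0$ across the two adjacent bins, so no frequency has a bad offset. One value of the filter takes logarithmic time to compute, which is too slow for subtracting all earlier estimates in every iteration. We therefore subtract an estimate only when it collides with a frequency that is being estimated.

\paragraph{Technique II: One Rule for the Number of Bins}
An iteration pays a logarithmic cost for each of its $B$ bins, and for each of $O(km/B)$ expected subtractions. With $B=\Theta(\sqrt{km}/\eps)$, the first cost covers the second. Both $B$ and the load $m/B$ are then proportional to $\sqrt m$, which at least halves in expectation.

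\paragraph{Technique III: One Potential}
Let $N$ be the residual energy outside $U$, plus a fixed term for the additive error. Let $\lambda$ be a suitable multiple of the load. In expectation, an iteration adds at most $\lambda N/4$ to $N$ and at least halves $\lambda$. So $(1+\lambda)N$ does not increase in expectation, and $N$ grows by a factor of only $1+O(\eps)$ over the whole run. The growth of $N$ is exactly the error of the output.

\section{Preliminary}\label{sec:prelim}

Section~\ref{sec:notation} fixes notation, Section~\ref{sec:filter} builds the bins, and Section~\ref{sec:collision} bounds the probability of a collision.

\subsection{Notations}\label{sec:notation}

Vectors are indexed by $\Z_n$. The vector $v_A$ agrees with $v$ on $A$ and is zero on $\ov A=\Z_n\setminus A$. Let $e(\theta)=\exp(2\pi\mathbf{i}\theta)$ and $\omega=e(1/n)$. The Fourier transform is normalized so that
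\begin{align}\label{eq:inverse}
\sqrt n\,x_j=\sum_{f\in\Z_n}\wh x_f\,\omega^{fj}.
\end{align}
For uniform $a\in\Z_n$ and $f\ne f'$ we have $\E_a[\omega^{a(f-f')}]=0$. Hence, for every $v\in\CC^n$,
\begin{align}\label{eq:parseval}
\E_a\Big[\Big|\sum_f v_f\,\omega^{af}\Big|^2\Big]=\|v\|_2^2 .
\end{align}
For a point $y$ of the circle $\R/B\Z$, we write $|y|$ for its distance to $0$. Finally, $\sinc(y)=\sin(\pi y)/(\pi y)$, with $\sinc(0)=1$.

\subsection{Permutation and filter function}\label{sec:filter}

In the rest of this section, $B\ge4$ is a power of two and $L\ge4$ is an integer.

\begin{definition}[Position, bin, collision]\label{def:hash}
Let $\sigma\in\Z_n$ be odd. The position of a frequency $f$ is $y_f=B\sigma f/n\in\R/B\Z$. Its bin $h(f)\in\Z_B$ is the integer nearest to $y_f$, with ties rounded up. We say that $f$ collides with $t$, and write $f\sim t$, if $f\ne t$ and $|h(f)-h(t)|\le1$.
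\end{definition}

\begin{lemma}[Filter]\label{lem:filter}
There are a function $\Phi:\R/B\Z\to[0,1]$ and numbers $g_j$, for $|j|\le BL$, such that:
\begin{enumerate}
\item $\Phi(y)=1$ if $|y|\le1/2$, and $\Phi(y)=0$ if $|y|\ge3/2$.
\item $|\Phi(y)-\sum_{|j|\le BL}g_j\,e(jy/B)|\le2^{-L}$ for all $y$.
\item Each $g_j$ can be computed in $O(1)$ time, and each $\Phi(y)$ in $O(L)$ time.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_1,\dots,V_L$ be independent and uniform on $[0,1]$, and define
\begin{align*}
Z=\frac{V_1+\dots+V_L}{L}-\frac12,\qquad \Phi(y)=\Pr[\,|y+Z|\le1\,].
\end{align*}

{\bf Part 1.} This holds because $|Z|\le1/2$.

{\bf Part 2.} The function $\Phi$ is the indicator of $[-1,1]$ convolved $L$ times with the uniform density on $[-\frac1{2L},\frac1{2L}]$. So it is continuous, and its Fourier coefficients are
\begin{align*}
g_j=\frac2B\,\sinc\Big(\frac{2j}B\Big)\sinc\Big(\frac{j}{BL}\Big)^L,\qquad j\in\Z.
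\end{align*}
Since $|\sinc(y)|\le\min\{1,1/(\pi|y|)\}$ and $L\ge4$, the tail of its Fourier series is at most
\begin{align*}
\sum_{|j|>BL}|g_j|\le\frac4B\int_{BL}^\infty\Big(\frac{BL}{\pi v}\Big)^L\,\mathrm{d}v=\frac{4L}{L-1}\,\pi^{-L}\le2^{-L}.
\end{align*}

{\bf Part 3.} An $L$-th power takes $O(1)$ steps using $\exp$ and $\log$, so $g_j$ does too. For $v=L(3/2-|y|)$,
\begin{align*}
\Phi(y)=\Pr[V_1+\dots+V_L\le v]=\sum_{l=0}^L\frac{(-1)^l}{l!\,(L-l)!}\max\{v-l,0\}^L,
\end{align*}
where the second step is inclusion--exclusion over the conditions $V_i>1$ in the simplex $\{V_i\ge0,\ \sum_iV_i\le v\}$, whose volume is $\max\{v,0\}^L/L!$. This sum takes $O(L)$ steps.
\end{proof}

\begin{lemma}[Bins]\label{lem:bins}
For $a\in\Z_n$ and odd $\sigma\in\Z_n$, the numbers
\begin{align}\label{eq:u}
u_b=\sqrt n\sum_{|j|\le BL}g_j\,x_{a+\sigma j}\,e(-jb/B),\qquad b\in\Z_B,
\end{align}
can all be computed in $O(BL+B\log B)$ time. For every $t\in\Z_n$,
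\begin{align*}
u_{h(t)}=\wh x_t\,\omega^{at}+\sum_{f\sim t}\wh x_f\,\Phi(y_f-h(t))\,\omega^{af}+\xi_t,
\qquad\text{with }|\xi_t|\le2^{-L}\|\wh x\|_1 .
\end{align*}
\end{lemma}

\begin{proof}
To compute $u$, add up the terms $g_jx_{a+\sigma j}$ in each residue class of $j$ modulo $B$, and apply an FFT of length $B$. Substituting Eq.~\eqref{eq:inverse} into Eq.~\eqref{eq:u} gives
\begin{align*}
u_{h(t)}=\sum_f\wh x_f\,\omega^{af}\sum_{|j|\le BL}g_j\,e\big(j(y_f-h(t))/B\big).
\end{align*}
By Lemma~\ref{lem:filter}, the inner sum is within $2^{-L}$ of $\Phi(y_f-h(t))$. This value is $1$ if $f=t$. It is $0$ if $|h(f)-h(t)|\ge2$, since then $|y_f-h(t)|\ge3/2$.
\end{proof}

\subsection{Collision event}\label{sec:collision}

\begin{lemma}[Collision]\label{lem:collision}
If $\sigma$ is a uniform odd element of $\Z_n$, then $\Pr[f\sim t]\le8/B$ for all $f,t\in\Z_n$.
\end{lemma}

\begin{proof}
Assume $f\ne t$, and write $(f-t)/n=d/q$ in lowest terms. Then $q\ge2$ divides $n$, and $\sigma d$ is uniform over the $q/2$ odd residues modulo $q$. A collision implies $|y_f-y_t|\le2$. This means that $\sigma d$ is congruent modulo $q$ to a nonzero integer of absolute value at most $2q/B$. There are at most $4q/B$ such integers.
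\end{proof}

\section{Analysis on Fourier Set Query Algorithm}\label{sec:analysis}

We analyze one iteration of Algorithm~\ref{alg:main} in Section~\ref{sec:loop} and the whole run in Section~\ref{sec:induction}. Theorem~\ref{thm:main} follows in Section~\ref{sec:main}.

\begin{algorithm}[!ht]
\caption{Fourier set query with overlapping bins}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{SetQuery}{$x,S,\eps,\delta$}
\State $z\gets0$, \ $U\gets S$, \ $L\gets\lceil\log_2(4000k/(\eps\delta))\rceil$
\While{$U\ne\emptyset$}
  \State $B\gets$ the least power of two that is at least $2000\sqrt{k|U|}/\eps$
  \State Draw $a\in\Z_n$ and an odd $\sigma\in\Z_n$, uniformly and independently
  \State Compute $u$ from Eq.~\eqref{eq:u} \Comment{Lemma~\ref{lem:bins}}
  \State $T\gets\{t\in U:\text{no element of $U$ collides with $t$}\}$
  \For{$t\in T$}
    \State $z_t\gets\omega^{-at}\big(u_{h(t)}-\sum_{s\in S\setminus U:\ s\sim t}z_s\,\Phi(y_s-h(t))\,\omega^{as}\big)$\label{ln:estimate}
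  \EndFor
  \State $U\gets U\setminus T$
\EndWhile
\State \Return $z$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Iterative loop analysis}\label{sec:loop}

Between iterations, $z$ is supported on $S\setminus U$. For such a state $(U,z)$, define
\begin{align*}
m=|U|,\qquad
\lambda=\frac{\eps}{20}\sqrt{\frac mk},\qquad
N=\|(\wh x-z)_{\ov U}\|_2^2+\frac\delta\eps\|\wh x\|_1^2 .
\end{align*}
In every iteration, the choices of $B$ and $L$ give
\begin{align}\label{eq:B}
2000\sqrt{km}/\eps\le B\le4000\sqrt{km}/\eps\le\delta\,2^L .
\end{align}

\begin{lemma}[One iteration]\label{lem:step}
Run one iteration from a fixed state with $m\ge1$, and let $m'$ and $N'$ be the new values of $m$ and $N$. Then:
\begin{enumerate}
\item $\E[m']\le m/4$.
\item $N'\ge N$ and $\E[N'-N]\le\lambda N/4$.
\item The iteration takes $O(k+BL)$ expected time.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Part 1.} By Lemma~\ref{lem:collision} and Eq.~\eqref{eq:B}, each $t\in U$ stays in $U$ with probability at most $8m/B\le1/4$.

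{\bf Part 2.} The iteration changes $z$ only on $T$, so $N'-N=\sum_{t\in T}|z_t-\wh x_t|^2\ge0$, where $z_t$ is the new estimate. Let $r=(\wh x-z)_{\ov U}$, taken before the iteration. If $t\in T$, then every $f\sim t$ lies outside $U$. So Lemma~\ref{lem:bins} and Line~\ref{ln:estimate} give
\begin{align*}
(z_t-\wh x_t)\,\omega^{at}=\sum_{f\sim t}r_f\,\Phi(y_f-h(t))\,\omega^{af}+\xi_t .
\end{align*}
Fix $\sigma$, which determines $T$, the positions and the collisions. By $|p+q|^2\le2|p|^2+2|q|^2$, Eq.~\eqref{eq:parseval} and $0\le\Phi\le1$, each $t\in T$ satisfies
\begin{align}\label{eq:one}
\E_a\big[|z_t-\wh x_t|^2\big]\le2\sum_{f\sim t}|r_f|^2+2\cdot4^{-L}\|\wh x\|_1^2 .
\end{align}
Averaging over $\sigma$, we obtain
\begin{align*}
\E[N'-N]
\le&~\sum_{t\in U}\Big(2\sum_f\Pr[f\sim t]\,|r_f|^2+2\cdot4^{-L}\|\wh x\|_1^2\Big)\\
\le&~\frac{16m}B\|r\|_2^2+\frac{2m}B\,\delta\|\wh x\|_1^2\\
\le&~\frac{16m}B\,N\\
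\le&~\lambda N/4,
\end{align*}
where the first step uses Eq.~\eqref{eq:one} and $T\subseteq U$, the second uses Lemma~\ref{lem:collision} and $4^{-L}\le\delta/B$, the third uses $\eps<1$, and the last uses the lower bound on $B$ in Eq.~\eqref{eq:B}.

{\bf Part 3.} Computing $u$ takes $O(BL)$ time, since $\log_2B\le L$. In $O(k+B)$ time, distribute the elements of $S$ into $B$ lists according to their bins. For each $t\in U$, the elements of $S$ that collide with $t$ are then read off from three lists. So finding $T$ and executing Line~\ref{ln:estimate} take $O(m)$ time, plus $O(L)$ for each pair $(s,t)\in S\times U$ with $s\sim t$. By Lemma~\ref{lem:collision} and Eq.~\eqref{eq:B}, the expected number of these pairs is at most $8km/B\le B$.
\end{proof}

\subsection{Induction to all the iterations}\label{sec:induction}

\begin{lemma}[All iterations]\label{lem:all}
Algorithm~\ref{alg:main} takes $O(\eps^{-1}kL)$ expected time, and its output satisfies
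\begin{align*}
\E\big[\|(z-\wh x)_S\|_2^2\big]\le\frac1{20}\big(\eps\|\wh x_{\ov S}\|_2^2+\delta\|\wh x\|_1^2\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $m_i,\lambda_i,N_i$ be the values after $i$ iterations. They stay constant once $U$ is empty.

{\bf Proof of Time Complexity.} Part 1 of Lemma~\ref{lem:step} gives $\E[m_i]\le k4^{-i}$. Hence $\Pr[m_i\ge1]\le\min\{1,k4^{-i}\}$, and $\E[\sqrt{km_i}]\le k2^{-i}$ by Jensen's inequality. By Part 3 and Eq.~\eqref{eq:B}, the expected time is at most a constant times
\begin{align*}
\sum_{i\ge0}\big(k\min\{1,k4^{-i}\}+\eps^{-1}kL\,2^{-i}\big)=O(k\log(2k)+\eps^{-1}kL)=O(\eps^{-1}kL).
\end{align*}
In particular, the algorithm halts with probability $1$.

{\bf Proof of Final Error.} Condition on the state after $i$ iterations. Part 1 and Jensen's inequality give $\E[\lambda_{i+1}]\le\lambda_i/2$. Therefore
\begin{align*}
\E[(1+\lambda_{i+1})N_{i+1}]
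\le&~\E[1+\lambda_{i+1}]\,N_i+2\,\E[N_{i+1}-N_i]\\
\le&~(1+\lambda_i/2)N_i+\lambda_iN_i/2\\
=&~(1+\lambda_i)N_i,
\end{align*}
where the first step uses $N_{i+1}\ge N_i$ and $\lambda_{i+1}\le1$, and the second uses Part 2. Removing the conditioning and iterating, we get $\E[N_i]\le(1+\lambda_0)N_0$ for all $i$. That is,
\begin{align*}
\E[N_i-N_0]\le\frac\eps{20}N_0=\frac1{20}\big(\eps\|\wh x_{\ov S}\|_2^2+\delta\|\wh x\|_1^2\big).
\end{align*}
The sequence $N_i-N_0$ is nondecreasing, and it equals $\|(z-\wh x)_S\|_2^2$ once $U$ is empty. Monotone convergence completes the proof.
\end{proof}

\subsection{Main result}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $k/\eps>n$, the FFT computes $\wh x$ exactly within the stated bounds. Otherwise $L=O(\log(n/\delta))$. Run Algorithm~\ref{alg:main} for at most $20$ times the expected time bound of Lemma~\ref{lem:all}. Output $x'=z$ if it halts, and $x'=0$ if it does not.

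{\bf Proof of Time and Sample Complexity.} Every execution takes $O(\eps^{-1}k\log(n/\delta))$ steps, and each step reads at most one sample.

{\bf Proof of Success Probability.} Apply Markov's inequality to the two bounds of Lemma~\ref{lem:all}. The uninterrupted run exceeds the time limit with probability at most $1/20$, and its output violates Eq.~\eqref{eq:goal} with probability at most $1/20$. So $x'$ satisfies Eq.~\eqref{eq:goal} with probability at least $9/10$.
\end{proof}

\begin{remark}[Other lengths]\label{rem:n}
For arbitrary $n\ge2$, let $\sigma$ be a uniform unit of $\Z_n$, and suppose that $\rho=n/\varphi(n)$ is given, where $\varphi$ is Euler's function. In Lemma~\ref{lem:collision}, $\sigma d$ is now uniform over $\varphi(q)\ge q/\rho$ nonzero residues, so the bound becomes $4\rho/B$. Replace the constants $2000$ and $4000$ in the algorithm by $2000\rho$ and $4000\rho$. Then Lemma~\ref{lem:step} holds as before, except that drawing $\sigma$ by rejection adds $O(\rho\log n)$ expected steps per iteration. Using an FFT of arbitrary length~\cite{b70} when $k/\eps>n$, we get Theorem~\ref{thm:main} with both costs multiplied by $\rho$. This factor is constant when $n$ has boundedly many distinct prime factors, and it is $O(\log\log n)$ in general.
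\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have reproved that Fourier set query can be solved with $O(\eps^{-1}k\log(n/\delta))$ samples and time. With $\Theta(\sqrt{km}/\eps)$ overlapping bins, the single estimate $\Pr[f\sim t]\le8/B$ controls the progress, the error and the cost of an iteration. The potential $(1+\lambda)N$ then bounds the error of the whole run.

\begin{thebibliography}{GSSWZ22}

\bibitem[Blu70]{b70}
L.~Bluestein. A linear filtering approach to the computation of discrete Fourier transform. \emph{IEEE Transactions on Audio and Electroacoustics}, 18(4), 1970.

\bibitem[CKSZ17]{cksz17}
V.~Cevher, M.~Kapralov, J.~Scarlett and A.~Zandieh. An adaptive sublinear-time block sparse Fourier transform. In \emph{STOC}, 2017. arXiv:1702.01286.

\bibitem[CL26]{cl26}
M.~Cheraghchi and J.~Lyu. A nonadaptive sparse Fourier transform in every dimension. arXiv:2611.25334, 2026.

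\bibitem[CT65]{ct65}
J.~W.~Cooley and J.~W.~Tukey. An algorithm for the machine calculation of complex Fourier series. \emph{Mathematics of Computation}, 19, 1965.

\bibitem[GGIMS02]{ggims02}
A.~Gilbert, S.~Guha, P.~Indyk, S.~Muthukrishnan and M.~Strauss. Near-optimal sparse Fourier representations via sampling. In \emph{STOC}, 2002.

\bibitem[GLPS10]{glps10}
A.~Gilbert, Y.~Li, E.~Porat and M.~Strauss. Approximate sparse recovery: optimizing time and measurements. In \emph{STOC}, 2010.

\bibitem[GMS05]{gms05}
A.~Gilbert, S.~Muthukrishnan and M.~Strauss. Improved time bounds for near-optimal sparse Fourier representations. In \emph{SPIE Wavelets XI}, 2005.

\bibitem[GSS22]{gss22}
Y.~Gao, Z.~Song and B.~Sun. An $O(k\log n)$ time Fourier set query algorithm. arXiv preprint, August 2022.

\bibitem[GSSWZ22]{gsswz22}
Y.~Gao, Z.~Song, B.~Sun, O.~Weinstein and R.~Zhang. Improved reconstruction for Fourier-sparse signals. arXiv:2205.00658, 2022.

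\bibitem[HIKP12a]{hikp12a}
H.~Hassanieh, P.~Indyk, D.~Katabi and E.~Price. Nearly optimal sparse Fourier transform. In \emph{STOC}, 2012. arXiv:1201.2501.

\bibitem[HIKP12b]{hikp12b}
H.~Hassanieh, P.~Indyk, D.~Katabi and E.~Price. Simple and practical algorithm for sparse Fourier transform. In \emph{SODA}, 2012.

\bibitem[Kap17]{k17}
M.~Kapralov. Sample efficient estimation and recovery in sparse FFT via isolation on average. In \emph{FOCS}, 2017. arXiv:1708.04544.

\bibitem[Pri11]{p11}
E.~Price. Efficient sketches for the set query problem. In \emph{SODA}, 2011. arXiv:1007.1253.

\bibitem[Vin54]{v54}
I.~M.~Vinogradov. \emph{The Method of Trigonometrical Sums in the Theory of Numbers}, Chapter~I. Interscience, 1954.

\end{thebibliography}
\end{document}
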